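# Category-theoretical Refutations in $\mathcal{ALC}$ Fit in Polynomial Space If and Only If EXP ⊆ P/poly

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the category-theoretical semantics of $\mathcal{ALC}$, a concept is refuted with respect to an ontology by adding objects and arrows to a category until an arrow to $\bot$ appears. We ask how many objects must be present at the same time, when objects may be discarded and each stored object is kept with its subterms. We prove that polynomially many always suffice if and only if $\mathsf{EXP}\subseteq\mathsf{P/poly}$. For objects of bounded depth, such as those in the original completeness proof, we obtain an unconditional lower bound. Some ontologies with $O(n)$ subconcepts need $2^{n^{\Omega(1)}}$ such objects at a time, although $O(n)$ objects of unrestricted depth are enough. Finally, whatever can be refuted without the rule linking existential and universal restrictions can be refuted with linearly many objects at a time.

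## 1 Introduction

Concept satisfiability in the description logic $\mathcal{ALC}$ with general ontologies is $\mathsf{EXP}$-complete [1]. Le Duc [2] recast this problem in categorical language, with concepts and roles as objects and inclusions as arrows. His main theorem says that $C_0$ is unsatisfiable exactly when some ontology category contains an arrow $C_0\to\bot$. The category may contain any objects built from the signature, so a reasoner is free to choose its auxiliary objects.

Later work has focused on the cost of such reasoning. Brieulle, Le Duc and Vaillant [3] suggested that the interaction between existential and universal restrictions causes an exponential use of memory. They dropped it and obtained a sublogic decidable in polynomial space. Le Duc and Brieulle [4] weakened the semantics further to reach polynomial time. Neither paper determines whether the full semantics needs that much memory if the objects are well chosen.

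**Example 1.** Let $m$ concept names encode a number $T$. Suppose that no element of $A$ has $T=0$, and that every other element of $A$ has a successor in $A$ with value $T-1$. A tableau for $A$ passes through $2^m$ values, and its translation in [2] creates an object for each. But a reasoner can derive $A\sqcap(T\le j)\to\bot$ for $j=0,1,\dots$ in turn, discarding each arrow once it has the next. It never holds more than $O(m)$ objects.

We determine how far the theorem of [2] can be improved in this way. The *space* of a refutation is the largest number of objects present at once, counting every subterm of a stored object once.

- Polynomial space suffices for all unsatisfiable inputs if and only if $\mathsf{EXP}\subseteq\mathsf{P/poly}$. One explicit sequence of ontologies already decides the matter (Theorem 2).
- With objects of bounded depth, space $2^{n^{\Omega(1)}}$ is unconditionally necessary for some ontologies that otherwise have refutations of space $O(n)$ (Theorem 3).
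- Refutations that avoid the interaction rule can always be replaced by refutations of linear space (Theorem 4).

The only earlier lower bound that we know is the one implied by $\mathsf{EXP}$-hardness, which excludes polynomial space if $\mathsf{EXP}\ne\mathsf{PSPACE}$. That hypothesis implies $\mathsf{EXP}\not\subseteq\mathsf{P/poly}$ [5], and the converse is not known. Theorem 2 gives the weakest possible hypothesis. For instance, if $\mathsf{NP}\not\subseteq\mathsf{P/poly}$, then categorical refutations need superpolynomial space even if $\mathcal{ALC}$ turns out to be decidable in polynomial space.

Proof space was introduced for propositional calculi [6,7], where Frege systems need only linear space [7]. For modal logics, Hrubeš [8] and Jeřábek [9] obtained exponential bounds on proof *length* by extracting monotone circuits from proofs. As Example 1 shows, long proofs need not use much space. Beyersdorff and Pich [10] characterised length lower bounds for extended Frege systems for QBF by circuit or propositional lower bounds, which is the closest precedent for the form of Theorem 2. Our proof borrows three ideas: reading a pebbling off the states of a proof [11], the interval argument for time–space trade-offs in pebbling [12], and turning a test on pairs into a nonuniform test on single words [13], here by AND–OR sampling as in [14].

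Section 2 fixes notation. Section 3 defines refutations and builds them from circuits. Section 4 goes the other way and is the core of the paper. Section 5 derives the three results.

## 2 Syntax, set-theoretical semantics and circuits

**Definition 1 ($\mathcal{ALC}$).** Concepts are built from concept names, $\top$ and $\bot$ by $\neg,\sqcap,\sqcup,\exists R.$ and $\forall R.$, where $R$ is a role name. An ontology $\mathcal O$ is a finite set of axioms $E\sqsubseteq F$. Interpretations $\mathcal I=\langle\Delta^{\mathcal I},\cdot^{\mathcal I}\rangle$ are as usual [1]. An element of $E^{\mathcal I}\setminus F^{\mathcal I}$ *violates* $E\sqsubseteq F$. A model of $\mathcal O$ is an interpretation in which no element violates an axiom. A concept $C_0$ is *unsatisfiable* with respect to $\mathcal O$ if it is empty in every model.

The *distance* between elements is measured along role edges, in either direction.

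Circuits have NOT gates and AND and OR gates of unbounded fan-in. Their size is the number of wires. The class $\mathsf{P/poly}$ consists of the languages with circuits of polynomial size, and $\mathsf{EXP}=\mathrm{DTIME}(2^{n^{O(1)}})$.

## 3 Category-theoretical refutations

Fix an input $\langle C_0,\mathcal O\rangle$. Its signature consists of the names occurring in it.

**Definition 2 (Objects).** Concept objects $E,F$ and role objects $\rho$ are the terms
$$E::=A\mid\top\mid\bot\mid\neg E\mid E\sqcap F\mid E\sqcup F\mid\exists R.E\mid\forall R.E\mid\mathsf{dom}(\rho)\mid\mathsf{cod}(\rho),$$
$$\rho::=R\mid R_\top\mid R_\bot\mid R_{(\exists R.E)}\mid R_{(\exists R.E,\,F)}.$$
The *constituents* of an object are its immediate subterms. Those of $\exists R.E$ and $\forall R.E$ are $R$ and $E$, that of $R_{(\exists R.E)}$ is $\exists R.E$, and those of $R_{(\exists R.E,F)}$ are $\exists R.E$ and $F$.

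The *input objects* are $\top$, $\bot$, $C_0$, the concepts $\neg E\sqcup F$ for $E\sqsubseteq F\in\mathcal O$, and all their subterms. We write $N$ for their number.

Arrows are governed by the following rules.

1. Identities and composition; $\bot\to E\to\top$ and $R_\bot\to\rho\to R_\top$; $\mathsf{dom}(R_\top)\leftrightarrows\top\leftrightarrows\mathsf{cod}(R_\top)$ and $\mathsf{dom}(R_\bot)\leftrightarrows\bot\leftrightarrows\mathsf{cod}(R_\bot)$.
2. If $\rho\to\rho'$, then $\mathsf{dom}(\rho)\to\mathsf{dom}(\rho')$ and $\mathsf{cod}(\rho)\to\mathsf{cod}(\rho')$.
3. If $\mathsf{dom}(\rho)\to\bot$ or $\mathsf{cod}(\rho)\to\bot$, then $\rho\to R_\bot$.
4. $\top\to\neg E\sqcup F$ for each $E\sqsubseteq F\in\mathcal O$.
5. $E\to E\sqcup F$ and $F\to E\sqcup F$. If $E\to Z$ and $F\to Z$, then $E\sqcup F\to Z$.
6. $E\sqcap F\to E$ and $E\sqcap F\to F$. If $Z\to E$ and $Z\to F$, then $Z\to E\sqcap F$.
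7. $Z\sqcap(E\sqcup F)\to(Z\sqcap E)\sqcup(Z\sqcap F)$.
8. $E\sqcap\neg E\to\bot$ and $\top\to E\sqcup\neg E$.
9. If $E\sqcap Z\to\bot$, then $Z\to\neg E$. If $\top\to E\sqcup Z$, then $\neg E\to Z$.
10. $R_{(\exists R.E)}\to R$, $\ \mathsf{cod}(R_{(\exists R.E)})\to E$ and $\mathsf{dom}(R_{(\exists R.E)})\leftrightarrows\exists R.E$.
11. If $\rho\to R$ and $\mathsf{cod}(\rho)\to E$, then $\mathsf{dom}(\rho)\to\mathsf{dom}(R_{(\exists R.E)})$.
12. $\forall R.E\leftrightarrows\neg\exists R.\neg E$.
13. If $\rho\to R$ and $\mathsf{dom}(\rho)\to\forall R.E$, then $\mathsf{cod}(\rho)\to E$.
14. $R_{(\exists R.E,F)}\to R_{(\exists R.E)}$ and $\mathsf{dom}(R_{(\exists R.E,F)})\leftrightarrows\exists R.E\sqcap F$.

Rules 1–13 are Definitions 2–8 of [2]. Rule 13 is the *interaction rule*. Rule 14 makes explicit the object $R_X$ introduced in the proof of Lemma 8 of [2], where $F$ is a universal restriction. Our upper bounds use only that case, and our lower bounds allow every $F$.

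**Definition 3 (Refutations).** A *state* $\mathscr C$ is a finite set of objects, closed under constituents and containing the input objects, together with a set of arrows between them. A *step* does one of the following:

- it adds an object whose constituents are present;
- it adds an arrow between present objects, by a rule whose premises are present;
- it deletes an arrow;
- it deletes an object, provided that the result is a state.

A *refutation* is a sequence of states linked by steps. It starts with the input objects and no arrows, and ends in a state containing $C_0\to\bot$. Its *space* is the largest number of objects in one of its states.

A state thus presents part of a pair of ontology categories. With $s$ objects it can be stored in $O(s^2)$ bits. We place no limit on the number of steps.

**Definition 4 (Depth).** Names and constants have depth $0$. The depth of any other object is the maximum of $\mathrm{depth}(Z)+1$ over its constituents $Z$. The $+1$ is omitted when $Z$ and the object are both conjunctions or both disjunctions. The depth of an input, or of a refutation, is the largest depth of its objects.

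The completeness proof in [2] uses conjunctions of subconcepts with a bounded number of constructors on top. On inputs of bounded depth, these objects have bounded depth.

A concept object is *prime* if it is not $\top$, $\bot$, a negation, a conjunction or a disjunction. A *valuation* gives truth values to the primes and extends by truth tables. An arrow is a *Boolean consequence* of a state if, read as an implication, it holds under every valuation satisfying the concept arrows of that state.

**Lemma 1.** *Let $\mathscr C$ have $s$ objects of depth at most $d$, and let $E\to F$ be a Boolean consequence of $\mathscr C$ with $E,F$ in $\mathscr C$. Then $\mathscr C$ can be turned into $\mathscr C\cup\{E\to F\}$ by Rules 1 and 5–8, using $O(s)$ objects of depth $d+O(1)$.*

*Proof.* List the concept objects as $Z_1,\dots,Z_p$ and add their negations. Consider the binary tree of objects with root $G_0=E\sqcap\neg F$, in which a node $G_j$ has children $G_j\sqcap Z_{j+1}$ and $G_j\sqcap\neg Z_{j+1}$. We derive $G\to\bot$ for every node $G$ in depth-first order, keeping $O(1)$ objects per level. At an inner node we use
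$$G\to G\sqcap(Z\sqcup\neg Z)\to(G\sqcap Z)\sqcup(G\sqcap\neg Z)\to\bot.$$

A leaf $G$ assigns a truth value to each $Z_j$, and Rule 6 gives $G\to Z_j$ or $G\to\neg Z_j$ accordingly. By hypothesis, this assignment breaks a truth table, falsifies an arrow of $\mathscr C$, makes $E$ false, or makes $F$ true. If it makes a disjunction true and both disjuncts false, Rules 5–8 give $G\to\bot$ by distributing $G$ over that disjunction. In every other case, Rules 1, 5 and 6 give either $G\to\bot$ or both $G\to Z$ and $G\to\neg Z$ for some $Z$, and then $G\to Z\sqcap\neg Z\to\bot$.

Finally, $E\to(E\sqcap F)\sqcup(E\sqcap\neg F)\to F$. Delete everything else that was added. □

**Lemma 2 ([2]).** *The following can be derived with $O(1)$ extra objects. Only (c) uses Rule 13.*

- (a) *If $E\to\bot$, then $\exists R.E\to\bot$.*
- (b) *If $E\to F$, then $\exists R.E\to\exists R.F$.*
- (c) *$\exists R.E\sqcap\forall R.F\to\exists R.(E\sqcap F)$.*

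*Proof.* For (a), apply Rules 10, 3, 2 and 1 to $R_{(\exists R.E)}$. For (b), apply Rules 10 and 11 to the same object. For (c), let $\rho=R_{(\exists R.E,\forall R.F)}$. Rules 14, 10 and 2 give $\rho\to R$ and $\mathsf{cod}(\rho)\to E$. Rule 13 gives $\mathsf{cod}(\rho)\to F$. Rules 6, 11 and 10 then give $\mathsf{dom}(\rho)\to\exists R.(E\sqcap F)$. □

Our upper bounds follow Pratt's type elimination [15]. A *type* $\theta$ is a valuation of the prime input objects. Put
$$\mathrm{Ex}_R(\theta)=\{E:\theta(\exists R.E)=1\}\cup\{\neg E:\theta(\forall R.E)=0\},$$
$$\mathrm{All}_R(\theta)=\{E:\theta(\forall R.E)=1\}\cup\{\neg E:\theta(\exists R.E)=0\}.$$
A type $\theta$ is *defective* in a set $W$ of types if, for some $R$ and some $D\in\mathrm{Ex}_R(\theta)$, no type in $W$ satisfies $D$ together with $\mathrm{All}_R(\theta)$.

**Definition 5 (Elimination sequence).** An *elimination sequence* is a chain $W_0\supset\dots\supset W_r$ with three properties. The set $W_0$ consists of the types satisfying $\neg E\sqcup F$ for all axioms $E\sqsubseteq F$. Each $W_{j+1}$ arises from $W_j$ by removing one type that is defective in $W_j$. No type in $W_r$ satisfies $C_0$.

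If $C_0$ is unsatisfiable, removing defective types for as long as possible gives such a sequence. Indeed, any remaining types form a model, with an $R$-edge from $\theta$ to every type satisfying $\mathrm{All}_R(\theta)$. In this model each type belongs to exactly the input concepts that it satisfies.

**Lemma 3.** *Suppose an input of depth $d$ has an elimination sequence in which each $W_j$ is recognised by a circuit of size $g$ and depth $h$. Then it has a refutation of space $O(N+g)$ and depth $d+h+O(1)$.*

*Proof.* Write the circuit for $W_j$ as an object $\Omega_j$ over the prime input objects. This takes $O(g)$ objects. Rule 4 and Lemma 1 give $\top\to\Omega_0$.

Suppose we have $\top\to\Omega_j$. Let the next type $\theta$ be defective because of $R$ and $D$, and let $\mathrm{All}_R(\theta)=\{E_1,\dots,E_p\}$. Put $D_0=D$ and $D_l=D_{l-1}\sqcap E_l$. The arrow $D_p\to\bot$ is a Boolean consequence of $\top\to\Omega_j$. With $O(N)$ extra objects, Lemmas 1 and 2 and Rule 12 give:

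- $\exists R.D_p\to\bot$, and $\exists R.D_{l-1}\sqcap\forall R.E_l\to\exists R.D_l$ for all $l$;
- $\neg\exists R.\neg E\to\forall R.E$ for each input object $\forall R.E$;
- $\exists R.\neg\neg E\to\exists R.E$ and $\neg\exists R.\neg\neg E\to\forall R.\neg E$ for each input object $\exists R.E$.

A valuation that extends $\theta$ and satisfies the last two groups makes $\exists R.D$ and all $\forall R.E_l$ true. It therefore falsifies an arrow of the first group. So $\top\to\Omega_{j+1}$ is a Boolean consequence. Derive it by Lemma 1, and delete all non-input objects that are not subterms of $\Omega_{j+1}$.

At the end, $C_0\to\bot$ is a Boolean consequence of $\top\to\Omega_r$. □

## 4 Extracting circuits from refutations

We follow a refutation inside interpretations that are almost models. Extend an interpretation $\mathcal I$ to all objects as follows. The functors $\mathsf{dom}$ and $\mathsf{cod}$ are the two projections of a relation. The relation $R_\bot^{\mathcal I}$ is empty, and $R_\top^{\mathcal I}$ is the union of the identity and all $R^{\mathcal I}$. Finally,
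$$R_{(\exists R.E)}^{\mathcal I}=R^{\mathcal I}\cap(\Delta^{\mathcal I}\times E^{\mathcal I}),\qquad R_{(\exists R.E,F)}^{\mathcal I}=R^{\mathcal I}\cap(F^{\mathcal I}\times E^{\mathcal I}).$$

**Definition 6 (Faults).** An element $e$ is *faulty* for $\mathscr C$ in $\mathcal I$ if $e\in E^{\mathcal I}\setminus F^{\mathcal I}$ for some concept arrow $E\to F$ of $\mathscr C$, or if $(e,e')\in\rho^{\mathcal I}\setminus\rho'^{\mathcal I}$ for some $e'$ and some role arrow $\rho\to\rho'$ of $\mathscr C$.

**Lemma 4.** *Let $\mathscr C'$ arise from $\mathscr C$ by one step, and let $e$ be faulty for $\mathscr C'$. Then $e$ violates an axiom of $\mathcal O$, or some element at distance at most $1$ from $e$ is faulty for $\mathscr C$. In particular, in a model of $\mathcal O$ no element is faulty for any state of a refutation.*

*Proof.* Only a new arrow can create a fault. Arrows without premises hold in every interpretation, except those of Rule 4, which fail exactly where an axiom is violated. For composition and Rules 5, 6 and 9, a failure of the conclusion at $e$ is a failure of a premise at $e$.

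For Rules 2, 3, 11 and 13, a failure of the conclusion at $e$ provides a pair $(e_1,e_2)\in\rho^{\mathcal I}$ with $e\in\{e_1,e_2\}$, and some premise fails at $e_1$ or $e_2$. For example, in Rule 13 we have $e=e_2\notin E^{\mathcal I}$. Either $(e_1,e_2)\notin R^{\mathcal I}$, or $e_1\in\mathsf{dom}(\rho)^{\mathcal I}\setminus(\forall R.E)^{\mathcal I}$. In both cases $e_1$ is faulty. The elements of any pair in $\rho^{\mathcal I}$ are equal or adjacent. □

**Lemma 5.** *If $\mathscr C$ has at most $s$ objects, then whether $e$ is faulty depends only on the restriction of $\mathcal I$ to the ball of radius $s$ around $e$.*

*Proof.* Give names and constants height $1$, and any other object a height one greater than that of its highest constituent. All heights are at most $s$. By induction, the ball of radius $j$ around $e$ determines whether $e$ belongs to a concept object of height $j$. It also determines which pairs containing $e$ belong to a role object of height $j$. □

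We now construct the hard ontologies, using two role names $R$ and $S$. A *register* is a tuple of concept names. Its value at an element is read as a binary word or number. Let $X$ be a register of length $n$, and let $f:\{0,1\}^n\to\{0,1\}$.

**Definition 7 (Tester).** A *tester* for $f$ is an ontology $\mathcal T$ with distinguished concept names $Q_0,Q_1$ such that:

- (T1) in every model of $\mathcal T$, each element of $Q_b$ has $f(X)=b$;
- (T2) for each $x$ there is a tree-shaped model $\mathcal M_x$ of $\mathcal T$ whose root lies in $Q_{f(x)}$ and has $X=x$;
- (T3) the left side of each axiom is, or has as a conjunct, a concept name outside $X$.

Take new names $\mathsf{Start},\mathsf{Main},\mathsf{Side}$, a new register $Y$ of length $n$, and new registers $K,T$ of length $2n+2$. For a role name $P$, a register $V$ and a tuple $\bar E$ of role-free concepts, put
$$[P:V:=\bar E]\ =\ \mathop{\sqcap}_j\big((\neg E_j\sqcup\forall P.V_j)\sqcap(E_j\sqcup\forall P.\neg V_j)\big).$$
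This says that every $P$-successor holds in $V$ the current value of $\bar E$. We write $(V=0)$ for $\sqcap_j\neg V_j$. We write $V-1$ for the tuple whose $j$-th entry is the exclusive or of $V_j$ and $\sqcap_{l<j}\neg V_l$.

**Definition 8.** The ontology $\mathcal O(\mathcal T)$ consists of $\mathcal T$ and the following axioms.

$$\begin{aligned}
\mathsf{Start}&\sqsubseteq\exists R.\mathsf{Main}\sqcap\exists S.Q_1\sqcap[R:X:=X]\sqcap[S:X:=X]\\
\mathsf{Main}\sqcap\neg(T{=}0)&\sqsubseteq\exists R.\mathsf{Main}\sqcap[R:X,K,T:=X,K,T{-}1]\\
\mathsf{Main}\sqcap(T{=}0)\sqcap\neg(K{=}0)&\sqsubseteq\exists R.\mathsf{Main}\sqcap\exists S.\mathsf{Side}\sqcap[R:X,K:=Y,K{-}1]\sqcap[S:X,Y:=X,Y]\\
\mathsf{Main}\sqcap(T{=}0)\sqcap(K{=}0)&\sqsubseteq\exists S.Q_0\sqcap[S:X:=X]\\
\mathsf{Side}\sqcap\neg(T{=}0)&\sqsubseteq\exists R.\mathsf{Side}\sqcap[R:X,Y,T:=X,Y,T{-}1]\\
\mathsf{Side}\sqcap(T{=}0)&\sqsubseteq(\exists R.Q_0\sqcup\exists S.Q_1)\sqcap[R:X:=X]\sqcap[S:X:=Y]
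\end{aligned}$$

With shared subterms, these axioms contribute $O(n)$ input objects of bounded depth.

Informally, $\mathsf{Start}$ asks for a sequence of words that begins with $f=1$, ends with $f=0$, and never passes from $f=1$ to $f=0$. The timer $T$ lets us push the evidence for the values of $f$ too far away for small objects to see.

**Lemma 6.** *$\mathsf{Start}$ is unsatisfiable with respect to $\mathcal O(\mathcal T)$.*

*Proof.* In a model, induction on $T$ shows that each element of $\mathsf{Side}$ has $f(X)=0$ or $f(Y)=1$. Lexicographic induction on $(K,T)$ then shows that each element of $\mathsf{Main}$ has $f(X)=0$. In the case $T=0<K$, the $R$-successor gives $f(Y)=0$, so the $S$-successor gives $f(X)=0$. An element of $\mathsf{Start}$ would have both $f(X)=0$ and $f(X)=1$. □

**Theorem 1.** *Let $\mathcal T$ be a tester for $f:\{0,1\}^n\to\{0,1\}$. If $\langle\mathsf{Start},\mathcal O(\mathcal T)\rangle$ has a refutation of space $s$ and depth $d$, then $f$ has a circuit of size $O(n^3s^3)$ and depth $O(d)$. The implied constants are absolute.*

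The proof rests on three lemmas, for which we first set up notation. If $s>2^n$, a disjunctive normal form for $f$ is small enough, so assume $s\le2^n$. Put
$$L=2s+2,\qquad k=2s^2+2.$$
Both numbers fit in the registers $K$ and $T$.

After cutting out loops, the refutation $\mathscr C_0,\mathscr C_1,\dots$ repeats no state. A state can be described by a list of $s$ objects and a set of pairs of positions in that list. Each entry is one of at most $s$ names, one of four constants, or one of nine constructors applied to earlier entries. Since $s\ge N\ge10$, the refutation has at most
$$(10s^2)^s\,2^{s^2}\le2^{2s^2}\tag{$*$}$$
states. We call their indices *times*.

For a sequence of words $w=(x_l,\dots,x_0)$ with $1\le l\le k$, the *skeleton* of $w$ is the following tree.

- For $0\le i\le l$ and $0\le t\le L$, it has an element $a(i,t)$ in $\mathsf{Main}$ with $X=x_i$, $K=i$, $T=t$. For $i\ge1$, the element $a(i,0)$ also has $Y=x_{i-1}$.
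- For $1\le i\le l$ and $0\le t\le L$, it has an element $c(i,t)$ in $\mathsf{Side}$ with $X=x_i$, $Y=x_{i-1}$, $T=t$.
- For $t\ge1$, there are $R$-edges from $a(i,t)$ to $a(i,t-1)$ and from $c(i,t)$ to $c(i,t-1)$.
- For $i\ge1$, there is an $R$-edge from $a(i,0)$ to $a(i-1,L)$ and an $S$-edge from $a(i,0)$ to $c(i,L)$.

All names not mentioned are false. If $f$ is constant on $w$, we complete the skeleton to a tree $\mathcal I_w$ by attaching copies of the models $\mathcal M_x$, in which the new names are empty.

- If $f=0$ on $w$, attach $\mathcal M_{x_i}$ to each $c(i,0)$ by an $R$-edge, and $\mathcal M_{x_0}$ to $a(0,0)$ by an $S$-edge.
- If $f=1$ on $w$, attach $\mathcal M_{x_{i-1}}$ to each $c(i,0)$ by an $S$-edge.

By (T2), (T3) and inspection of the six axioms, we have:

- (P1) If $f=0$ on $w$, then $\mathcal I_w$ is a model of $\mathcal O(\mathcal T)$.
- (P2) If $f=1$ on $w$, then only $a(0,0)$ violates an axiom, and the subtree rooted at each $c(i,L)$ is a model.

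Put $p_i=a(i,s+1)$. The ball of radius $s$ around $p_i$ is the path $a(i,2s+1),\dots,a(i,1)$, which depends only on $i$ and $x_i$. We say that $x$ is *marked on level $i$ at time $\tau$* if $p_i$ is faulty for $\mathscr C_\tau$ in this path with $x_i=x$. By Lemma 5, the path may be replaced by any of the trees above that contains it.

For $1\le i\le k$ and arbitrary words $x,y$, take the skeleton of $(x,y,\dots,y)$ with $l=i$. Let $\mathcal P_i(x,y)$ be its restriction to $a(i,0)$ and the elements $a(i,t)$, $a(i-1,t)$, $c(i,t)$ with $t\ge1$. Let
$$\Lambda_i=\{a(i,t):0\le t\le L\}\cup\{a(i-1,t),\ c(i,t):s+2\le t\le L\}.$$
The ball of radius $s$ around any element of $\Lambda_i$ lies within $\mathcal P_i(x,y)$, even after the skeleton is completed. Define
$$\Phi_{\tau,i}(x,y)=1\iff\text{some element of }\Lambda_i\text{ is faulty for }\mathscr C_\tau\text{ in }\mathcal P_i(x,y).$$

**Lemma 7.** *Let $1\le i\le k$.*

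- (a) *$\Phi_{\tau,i}$ has a circuit of size $O(s^3)$ and depth $O(d)$.*
- (b) *If $f(x)=f(y)=0$, then $\Phi_{\tau,i}(x,y)=0$.*
- (c) *If $x$ is marked on level $i$ at time $\tau$, then $\Phi_{\tau,i}(x,y)=1$ for all $y$.*
- (d) *Let $f(x)=f(y)=1$ and $\tau'\le\tau$. Suppose $x$ is marked on level $i$ at time $\tau$, and $y$ is not marked on level $i-1$ at any time in $[\tau',\tau]$. Then $\Phi_{\tau',i}(x,y)=1$.*
- (e) *Every $x$ with $f(x)=1$ is marked on level $k$ at some time.*

*Proof.* (a) The tree $\mathcal P_i(x,y)$ has $O(s)$ elements and degree at most $3$, and its shape does not depend on $x,y$. The truth value of a name at an element is a constant or a bit of $x,y$. Evaluate each concept object at each element, and each role object at each edge and loop, by $O(1)$ gates. Nested conjunctions or disjunctions are merged into one gate with at most $s$ wires. Then take an OR over the $O(s^3)$ ways in which an arrow can fail in $\Lambda_i$.

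(b) By (P1) and Lemma 4, the tree $\mathcal I_{(x,y,\dots,y)}$ has no faults. Apply Lemma 5.

(c) This holds because $p_i\in\Lambda_i$.

(d) Work in $\mathcal I_w$ for $w=(x,y,\dots,y)$ with $l=i$. Let $B$ be the subtree rooted at $p_{i-1}$. It contains $a(0,0)$, the only element that violates an axiom. At time $\tau$, the element $p_i\notin B$ is faulty.

By Lemma 4, a faulty element outside $B$ is equal or adjacent to an element that was faulty one step earlier. During $[\tau',\tau]$ that element cannot be $p_{i-1}$, which is the only entrance to $B$. By backward induction, some $e\notin B$ is faulty at time $\tau'$.

Suppose $e\notin\Lambda_i$. Then $e$ lies below $c(i,L)$, at distance greater than $s$ from it. The ball of radius $s$ around $e$ is therefore inside the subtree rooted at $c(i,L)$, which is a model by (P2). This contradicts Lemmas 4 and 5. So $e\in\Lambda_i$, and $\Phi_{\tau',i}(x,y)=1$.

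(e) Take $\mathcal I_{(x,\dots,x)}$ with $l=k$. Add a new root in $\mathsf{Start}$ with $X=x$, an $R$-edge to $a(k,L)$, and an $S$-edge to a copy of $\mathcal M_x$. Still only $a(0,0)$ violates an axiom. The new root is faulty for the last state, which contains $\mathsf{Start}\to\bot$. If $p_k$ were never faulty, the backward induction of (d) would give a faulty element at time $0$. But $\mathscr C_0$ has no arrows. □

The next lemma says that a refutation cannot treat the words a few at a time, because it would then exceed the bound $(*)$.

**Lemma 8.** *For every nonempty $U\subseteq f^{-1}(1)$, some $\Phi_{\tau,i}$ accepts more than a tenth of $U\times U$.*

*Proof.* Suppose not. Let $\mu$ be the uniform measure on $U$. For an interval $J$ of times, let $M_i(J)$ be the set of words in $U$ marked on level $i$ at some time in $J$. For $1\le i\le k$, Lemma 7(c) and Lemma 7(d) with $\tau'=\min J$ give
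$$\mu(M_i(\{\tau\}))\le\tfrac1{10},\qquad\mu(M_i(J))\cdot\big(1-\mu(M_{i-1}(J))\big)\le\tfrac1{10}.$$

We show by induction on $i\ge1$ that $\mu(M_i(J))\ge\frac14$ implies $|J|\ge2^{i-1}$. This is clear for $i=1$. For $i\ge2$, the second inequality gives $\mu(M_{i-1}(J))\ge\frac35$. Let $J_1$ be the shortest initial segment of $J$ with $\mu(M_{i-1}(J_1))\ge\frac14$. By the first inequality, this measure is less than $\frac14+\frac1{10}$. Hence
$$\mu(M_{i-1}(J\setminus J_1))\ge\tfrac35-\tfrac7{20}=\tfrac14.$$
So both $J_1$ and $J\setminus J_1$ contain at least $2^{i-2}$ times.

By Lemma 7(e), the interval of all times has $M_k=U$. The refutation therefore has at least $2^{k-1}=2^{2s^2+1}$ states, contradicting $(*)$. □

Call a circuit on $n$ inputs *safe* if it rejects every word in $f^{-1}(0)$. Put $r=n+7$ and $q=\lceil20\ln(2r)\rceil$.

**Lemma 9.** *For every nonempty $U\subseteq f^{-1}(1)$, some safe circuit of size $O(rqs^3)$ and depth $O(d)$ accepts at least a fraction $1/(2q)$ of $U$.*

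*Proof.* Take $\Phi$ from Lemma 8, and let $\pi(x)=\Pr_{y\in U}[\Phi(x,y)=1]$. Suppose first that some $x_0\in f^{-1}(0)$ has $\pi(x_0)\ge1/(2q)$. Then $y\mapsto\Phi(x_0,y)$ is safe by Lemma 7(b), and we are done.

Otherwise, draw words $y_{uv}$ independently and uniformly from $U$, and let
$$G(x)=\bigwedge_{u=1}^{r}\ \bigvee_{v=1}^{q}\Phi(x,y_{uv}).$$
A word in $f^{-1}(0)$ satisfies each disjunction with probability at most $\frac12$. So $G$ is unsafe with probability at most $2^{n-r}=\frac1{128}$.

The mean of $\pi$ on $U$ exceeds $\frac1{10}$, so at least a twentieth of $U$ has $\pi\ge\frac1{20}$. Each such word is rejected with probability at most $re^{-q/20}\le\frac12$. The expected accepted fraction of $U$ is thus at least $\frac1{40}$. Hence some safe $G$ accepts a fraction at least $\frac1{40}-\frac1{128}>\frac1{60}>\frac1{2q}$ of $U$. □

**Proof of Theorem 1.** Start with $U=f^{-1}(1)$. Apply Lemma 9, remove the accepted words from $U$, and repeat. After $O(qn)$ rounds, $U$ is empty. The OR of the circuits obtained computes $f$. It has depth $O(d)$ and size $O(n^2q^2s^3)=O(n^3s^3)$. □

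The rules entered this proof only through Lemma 4. Theorem 1 therefore survives the addition of any rules satisfying that lemma, such as drawing a Boolean consequence in a single step. It also applies to the usual Hilbert calculus for bimodal $\mathbf K$ with global assumptions, on reading a line $E$ as $\top\to E$ and counting distinct subformulas.

## 5 The space needed for $\mathcal{ALC}$

The testers that we need come from the standard encoding of alternating machines.

**Lemma 10.** *Let $f_n$ be the characteristic function on $\{0,1\}^n$ of a language in $\mathrm{DTIME}(2^{O(n)})$. Then $f_n$ has a tester with $O(n)$ subconcepts and bounded depth, computable in time polynomial in $n$.*

*Proof.* This class equals alternating linear space [16] and is closed under complement. So there is a one-tape alternating machine, using $O(n)$ cells between end markers, that accepts $x$ from an initial state $q_b$ exactly when $f_n(x)=b$. We may assume that all its computations halt and that every non-halting configuration has two successors, labelled $R$ and $S$.

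Write a configuration as a word, with the state attached to the scanned symbol. The $j$-th symbol of the $P$-successor is a function $\delta_P$ of the symbols at $j-1,j,j+1$. Use a name $H_{j,\alpha}$ for "position $j$ holds $\alpha$". The axioms are:

- axioms with left sides $Q_b$, $Q_b\sqcap X_j$ or $Q_b\sqcap\neg X_j$ that assert the initial configuration with state $q_b$ on the word $X$;
- $H_{j-1,\alpha}\sqcap H_{j,\beta}\sqcap H_{j+1,\gamma}\sqsubseteq\forall P.H_{j,\delta_P(\alpha,\beta,\gamma)}$ for $P\in\{R,S\}$, and similar axioms that copy the end markers;
- $H_{j,\alpha}\sqsubseteq\exists R.\top\sqcap\exists S.\top$, $\ H_{j,\alpha}\sqsubseteq\exists R.\top\sqcup\exists S.\top$ or $H_{j,\alpha}\sqsubseteq\bot$, when $\alpha$ carries a universal, existential or rejecting state respectively.

By induction on the height of its computation tree, no element of a model lies in all the names of a configuration from which the machine rejects. This gives (T1). An accepting computation tree gives (T2), and (T3) is immediate. □

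**Theorem 2.** *There are ontologies $\mathcal O_n$, computable in time polynomial in $n$ and with respect to which $\mathsf{Start}$ is unsatisfiable, such that the following are equivalent.*

- (a) *$\mathsf{EXP}\subseteq\mathsf{P/poly}$.*
- (b) *There is a polynomial $p$ such that every unsatisfiable input with $N$ input objects has a refutation of space at most $p(N)$.*
- (c) *The inputs $\langle\mathsf{Start},\mathcal O_n\rangle$ have refutations of space polynomial in $n$.*

*Proof.* By padding, some $\mathsf{EXP}$-complete language lies in $\mathrm{DTIME}(2^{O(n)})$. Let $\mathcal T_n$ be its testers from Lemma 10, and put $\mathcal O_n=\mathcal O(\mathcal T_n)$. Lemma 6 gives unsatisfiability, so (b) implies (c). If (c) holds, Theorem 1 puts the complete language in $\mathsf{P/poly}$, which gives (a).

Assume (a). Consider the elimination sequence that always removes the lexicographically first defective type. Given the input as a list of $N$ objects, an index $j\le2^N$ in binary, and a type $\theta$, we can decide $\theta\in W_j$ in time $2^{O(N)}$. By (a), this problem has circuits of size polynomial in $N$. Fixing the input and $j$ gives such a circuit for each $W_j$, and Lemma 3 gives (b). □

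The same argument works at the exponential scale.

**Corollary 1.** *Every unsatisfiable input has a refutation of space $2^{O(N)}$. If some language in $\mathrm{DTIME}(2^{O(n)})$ requires circuits of size $2^{\Omega(n)}$, then some sequence of unsatisfiable inputs requires space $2^{\Omega(N)}$.*

*Proof.* For the upper bound, use disjunctive normal forms in Lemma 3. For the lower bound, combine Lemma 10 and Theorem 1, noting that $N=O(n)$. □

For bounded depth we need no hypothesis. We use Håstad's theorem [17]: for each fixed $h\ge2$, circuits of depth $h$ for the parity of $n$ bits have size $2^{\Omega(n^{1/(h-1)})}$.

**Theorem 3.** *There are inputs $\langle\mathsf{Start},\mathcal O'_n\rangle$ with $O(n)$ input objects, computable in time polynomial in $n$, with the following properties.*

- (a) *They have refutations of depth $O(1)$.*
- (b) *For every fixed $d$ there is $\varepsilon>0$ such that, for all large $n$, every refutation of depth at most $d$ has space at least $2^{n^\varepsilon}$.*
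- (c) *They have refutations of space $O(n)$.*

*Proof.* Let $f$ be parity. Take names $H_0,\dots,H_n$ and two role-free axioms, which say for $b=0,1$ that $Q_b$ implies $H_0=0$, $H_j=H_{j-1}\oplus X_j$ for all $j$, and $H_n=b$. These form a tester $\mathcal T$ of bounded depth. Put $\mathcal O'_n=\mathcal O(\mathcal T)$. Part (a) follows from Lemma 6 and Lemma 3 with disjunctive normal forms. Part (b) follows from Theorem 1 and Håstad's theorem.

For (c), call a type *bad* if one of the following cases applies, and give it the rank of the first case that does:

- it satisfies $\mathsf{Side}$, with $f(X)=1$ and $f(Y)=0$: rank $(0,0,T)$;
- it satisfies $\mathsf{Main}$, with $f(X)=1$: rank $(1,K,T)$;
- it satisfies $\mathsf{Start}$: rank $(2,0,0)$.

Remove the bad types from $W_0$ in lexicographic order of rank, breaking ties lexicographically. We check that each is defective when its turn comes.

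If it were not, each existential restriction required by its axiom would have a witness among the remaining types, with the prescribed register values. Every type in $W_0$ that satisfies $Q_b$ has $f(X)=b$, since the tester is role-free. As in Lemma 6, one of the witnesses would then either contradict this fact or be a bad type of smaller rank. Both are impossible.

We thus have an elimination sequence. Membership in each $W_j$ is decided by evaluating the axioms, computing two parities, and comparing with a fixed rank and type. This takes a circuit of size $O(n)$, so Lemma 3 gives (c). □

Finally, the interaction rule is necessary for all these lower bounds, as suggested in [3]. The model below is of the kind used for monotone modal logics [18,19].

**Theorem 4.** *If an input has a refutation that does not use Rule 13, then it has such a refutation of space $O(N)$.*

*Proof.* Start with the input objects. For each input object $\forall R.E$, add $\neg\exists R.\neg E$, its subterms and the arrows of Rule 12. Add the arrows of Rule 4. Then close the set of arrows between these $O(N)$ objects under Lemma 1 and Lemma 2(a,b). This takes space $O(N)$ and avoids Rule 13. Call the result $\mathscr C$. Assuming that $C_0\to\bot$ is not in $\mathscr C$, we show that it cannot be derived without Rule 13.

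Let $W$ be the set of valuations of the primes of $\mathscr C$ that satisfy its concept arrows, and let $|E|\subseteq W$ consist of those satisfying $E$. For concept objects of $\mathscr C$, the arrow $E\to F$ is present exactly when $|E|\subseteq|F|$. In particular, $|C_0|\ne\emptyset$. For $V\subseteq W$, put
$$\Diamond_RV=\bigcup\{\,|\exists R.D|:\ \exists R.D\text{ is in }\mathscr C,\ |D|\subseteq V\,\}.$$
This operator is monotone. Closure under Lemma 2(a,b) gives $\Diamond_R\emptyset=\emptyset$, and $\Diamond_R|E|=|\exists R.E|$ whenever $\exists R.E$ is in $\mathscr C$.

We give every object a value $v$. Concept objects get subsets of $W$. We put $v(A)=|A|$, interpret the Boolean constructors as usual, and put $v(\exists R.E)=\Diamond_Rv(E)$ and $v(\forall R.E)=W\setminus\Diamond_R(W\setminus v(E))$. Role objects get triples:
$$v(R_\top)=(\top,W,W),\qquad v(R)=(R,\Diamond_RW,W),$$
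$$v(R_{(\exists R.E)})=(R,\Diamond_Rv(E),v(E)),\qquad v(R_{(\exists R.E,F)})=(R,\Diamond_Rv(E)\cap v(F),v(E)).$$
Any triple with empty second component is replaced by a least element $0$, and $v(R_\bot)=0$. The functors $\mathsf{dom}$ and $\mathsf{cod}$ return the second and third components, and return $\emptyset$ on $0$. Order nonzero triples by $(P,U,V)\le(P',U',V')$ if $P'\in\{P,\top\}$, $U\subseteq U'$ and $V\subseteq V'$.

Read arrows as inequalities between values. By induction, $v(E)=|E|$ for the concept objects of $\mathscr C$, which validates Rule 4. Every nonzero value $(R,U,V)$ satisfies $\emptyset\ne U\subseteq\Diamond_RV$. This validates Rule 11 by monotonicity, and Rule 3 because $\Diamond_R\emptyset=\emptyset$. The remaining rules other than Rule 13 hold by definition. Since $v(C_0)\ne\emptyset$, the arrow $C_0\to\bot$ cannot be derived from them. □

## 6 Conclusion and Future Work

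We have characterised the memory needed to exhibit an arrow $C_0\to\bot$ in the category-theoretical semantics of $\mathcal{ALC}$. For objects of bounded depth it is unconditionally exponential in a power of the input size. For arbitrary objects it is polynomial exactly when $\mathsf{EXP}\subseteq\mathsf{P/poly}$. An unconditional superpolynomial bound in that case would therefore be a new circuit lower bound.

Two restrictions of our setting suggest further work. First, we count all subterms of a stored object. A reasoner could instead keep an object and its arrows while forgetting how it was built, and Lemma 5 would then fail. Second, all our constructors are local, so the lower bounds do not cover auxiliary objects that use a universal role or transitive closure. We do not know how much space either extension can save.
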